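# The Rank Cap Chooses the Loss: Jacobian-Regularized CP Tensor Functions Beyond the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor functions are fitted to off-grid samples by combining a CP model of overspecified rank $R$ with a Jacobian penalty. In two or more continuous dimensions, that penalty alone cannot propagate point values, because thin spikes fit any data at negligible cost. We ask whether the rank cap repairs this. For multichannel images it does: a point has capacity exactly $2/R$. For $n$ random samples we compute the limit of the recovery problem, with sharp constants, and find that $R$ selects the loss function. The interpolant of least Jacobian energy converges to the conditional mean for $n\le R\ll n\log n$, to a Huber estimate for $R\asymp n\log n$, and to the conditional median for $n\log n\ll R\ll n^2$. It collapses to a constant for $R\gg n^2$, and a fixed variational Schatten-$p$ penalty does not prevent collapse. With $D\ge3$ continuous modes the quadratic penalty fails already at rank one, whereas the $D$-th power of the Jacobian gives a point capacity of order $R^{1-D}$.

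## I. Introduction

A tensor function represents multi-dimensional data as a sum of products of univariate functions, so it can be evaluated and fitted at arbitrary coordinates [1], [2]. Cheng et al. [1] regularize a CP tensor function with a variational Schatten-$p$ quasi-norm, which removes surplus components, and a Jacobian penalty, which supplies smoothness without a grid. They treat the predefined rank $R$ as an upper bound to be chosen generously.

The Jacobian penalty approximates the Dirichlet energy, for which points have zero capacity in dimension two and above. Over all functions, the energy of an interpolant can therefore be made arbitrarily small while the interpolant stays arbitrarily close to a constant [3]. In the plane, however, a cheap spike has a logarithmic profile spread over many scales, and such a profile is far from separable. This suggests the question of this paper: *does the rank cap make Jacobian regularization work off the grid, and what does the resulting method estimate?*

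Our contributions are as follows:

- We prove a sharp sampling inequality for rank-$R$ functions. Spikes of heights $S_i$ cost $(2/R)(\sum_i|S_i|)^2$ to leading order.
- We identify the large-sample limit of the recovery problem. It contains a sparse-noise variable with an $\ell_1$-type penalty, of the kind that [1] adds by hand for denoising.
- We derive the phase diagram of exact interpolation for all $R\ge n$, including a range in which interpolation removes gross corruption.
- We determine the effect of the Schatten-$p$ term, and prove an endpoint Sobolev embedding with sharp dependence on $R$ for every tensor order.

## II. RELATED WORK

### A. Regularized Tensor Functions

The variational Schatten-$p$ quasi-norm for CP decompositions is due to Fan et al. [4], and [1] carries it to tensor functions. The closest analysis of the smoothness term is by Karakasis and Sidiropoulos [5]. They compute the Dirichlet energy of a CP model in closed form and observe that interpolation can have exponentially small energy when there are many variables. They do not give a lower bound in terms of rank or a large-sample limit.

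### B. Dirichlet Energy with Pointwise Data

The degeneracy of Laplacian regularization was identified in [3]. One remedy raises the exponent of the gradient above the dimension [6], [7]. Another keeps a positive length scale, for which Calder, Slepčev and Thorpe find the label rate separating consistency from collapse [8]. Our model has the quadratic exponent and no smallest length scale.

The critical regime is related to the "strange term" of Cioranescu and Murat [9], where many small holes produce a local quadratic term in the limit. Here the samples share one rank budget, and the term is the square of an $L^1$ norm.

### C. Interpolation of Noisy Data

Minimum-norm interpolation with Sobolev-type kernels is inconsistent in fixed dimension [10], [11]. Haas et al. [11] restore consistency by designing kernels with a spiky component. Shamir [12] shows that interpolation in linear models can implicitly optimize an unintended loss. In our setting the spikes come from minimization itself, and the rank moves the implicit loss from least squares to least absolute deviations.

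## III. MAIN RESULTS

### A. Preliminaries

An image with $C$ channels is a third-order tensor function with two continuous modes. We take $x=(s,t)$ in the torus $\mathbb T^2=(\mathbb R/\mathbb Z)^2$ and keep $C$ fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\Pi$ for coordinatewise clipping to $[0,1]^C$.

**Definition 1.** The class $\mathcal F_R$ consists of the functions
$$f(s,t)=\sum_{r=1}^R u_r(s)v_r(t)\,w_r,\qquad u_r,v_r\in H^1(\mathbb T),\quad w_r\in\mathbb R^C .$$
The Jacobian energy is $\mathcal J(f)=\int\|\mathbf J_f\|_F^2\,dx$. For $0<p\le1$, the Schatten-$p$ penalty of the decomposition is $V_p=\sum_r(\|u_r\|\|v_r\||w_r|)^p$. This is the variational penalty of [1] after balancing the factors.

The data $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, where $x$ is uniform on $\mathbb T^2$ and $y\in[0,1]^C$. The conditional law of $y$ is arbitrary. We minimize
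$$F_n(f)=\mathcal J(f)+\frac1{\lambda n}\sum_{i=1}^n|y_i-f(x_i)|^2,\qquad f\in\mathcal F_R. \tag{1}$$
For $\lambda=0$, the second term means the constraint $f(x_i)=y_i$. Both $R$ and $\lambda$ may depend on $n$. The Schatten-$p$ term is restored in Section V.

**Definition 2.** For $0<\theta<1$, let
$$\mathcal L_\theta(g)=\min_S\left\{\frac{\mathbb E|y-g(x)-S|^2}{1-\theta}+\frac{(\mathbb E|S|)^2}{\theta}\right\},$$
where $S$ ranges over square-integrable functions of $(x,y)$. Put $\mathcal L_0(g)=\mathbb E|y-g(x)|^2$ and $\mathcal L_1(g)=(\mathbb E|y-g(x)|)^2$.

The quantity $\sqrt{\mathcal L_\theta}$ is a norm of the residual. It is at least the $L^1$ norm by Cauchy–Schwarz, and at most the $L^2$ norm by the choice $S=\theta(y-g(x))$.

### B. The Cost of Spikes

**Theorem 1.**

(i) *Let $f\in\mathcal F_R$ have Fourier support in $\{\min(|k_1|,|k_2|)>N\}$. If the points $x_i$ are $\delta$-separated in each coordinate, then*
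$$\sum_i|f(x_i)|\le\Big(1+\frac1{2\pi N\delta}\Big)\sqrt{\frac R2\,\mathcal J(f)} .$$

(ii) *Let $f$ have finite rank, let the $x_i$ be distinct, and fix $S_i\in\mathbb R^C$, an integer $K\ge1$ and $\varepsilon>0$. By adding at most $K+\#\{i:S_i\ne0\}$ components, one can change each $f(x_i)$ by exactly $S_i$, while increasing $V_p$ by at most $\varepsilon$ and $\mathcal J$ by at most*
$$\frac2K\Big(\sum_i|S_i|\Big)^2+\varepsilon .$$

(iii) *On $\mathbb R^2$, with factors in $H^1(\mathbb R)$, every rank-$R$ function satisfies $\|f\|_\infty^2\le\frac R2\mathcal J(f)$. The constant is sharp for every $R$.*

Thus the embedding of $H^1$ in $L^\infty$, which fails in the plane, holds at each fixed rank. The $\ell_1$ norm appears because a spike built from $k$ components costs $2|S_i|^2/k$, and the best allocation takes $k$ proportional to $|S_i|$. All proofs are in the supplementary material.

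### C. The Large-Sample Limit

A residual can be absorbed by the data term, by a bump of intermediate width, or by a spike. Each mechanism contributes one term to
$$\sigma_n=\lambda+L_n+\frac R{2n^2},\qquad L_n=\frac{\log n}{4\pi n}.$$
Let $\theta_n=R/(2n^2\sigma_n)$ be the share of the spikes. We assume

> **(H)** either $R\ge n$ for all $n$, or $R\to\infty$ and $\lambda/L_n\to\infty$.

The infimum of (1) need not be attained. We call a measurable $\hat f_n\in\mathcal F_R$ a *near-minimizer* if $\sigma_n(F_n(\hat f_n)-\inf F_n)\to0$ in probability.

**Theorem 2.** *Assume (H), $\sigma_n\to\sigma\in[0,\infty]$ and $\theta_n\to\theta$. For $g:\mathbb T^2\to[0,1]^C$, let*
$$\Phi(g)=\sigma\mathcal J(g)+\mathcal L_\theta(g),\qquad \Phi^*=\inf\Phi .$$
*The first term is omitted if $\sigma=0$, and it forces $g$ to be constant if $\sigma=\infty$. Then $\sigma_n\inf F_n\to\Phi^*$ in probability. For all near-minimizers $\hat f_n$, there are $g_n$ such that*
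$$\|\Pi\hat f_n-g_n\|\to0\quad\text{and}\quad\Phi(g_n)\to\Phi^*\quad\text{in probability.}$$

## IV. CONSEQUENCES FOR RECOVERY

### A. Interpolation of Noisy Samples

**Corollary 1.** *Let $\lambda=0$ and $R\ge n$, and let $0<c<\infty$. Suppose the target $g^*$ in the table is unique (pointwise almost everywhere in the first three rows). Then $\|\Pi\hat f_n-g^*\|\to0$ in probability for all near-minimizers.*

| Rank | $(\sigma,\theta)$ | Target $g^*$ |
|---|---|---|
| $R\ll n\log n$ | $(0,0)$ | conditional mean of $y$ |
| $R\sim c\,n\log n$ | $\big(0,\frac{2\pi c}{1+2\pi c}\big)$ | conditional Huber center |
| $n\log n\ll R\ll n^2$ | $(0,1)$ | conditional median of $y$ |
| $R\sim c\,n^2$ | $(c/2,1)$ | minimizer of $\frac c2\mathcal J+\mathcal L_1$ |
| $R\gg n^2$ | $(\infty,1)$ | a constant, the marginal median of $y$ |

*Medians are geometric medians. The Huber threshold $\alpha$ satisfies $\mathbb E(|y-g^*(x)|-\alpha)_+=2\pi c\,\alpha$.*

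For example, suppose that, given $x$, we observe $y=g_0(x)$ with probability above $1/2$ and an arbitrary value otherwise. The conditional median is then $g_0$. In the third row, the estimator fits every corrupted sample exactly and still converges to the clean image. In the first row it generally does not.

### B. Recovery from Clean Samples

**Corollary 2.** *Assume (H), and let $y=g_0(x)$ with $g_0$ measurable and not almost everywhere constant. A sequence of near-minimizers satisfies $\|\Pi\hat f_n-g_0\|\to0$ in probability if and only if $\lambda\to0$ and $R=o(n^2)$.*

## V. DISCUSSIONS

### A. Effect of the Schatten-$p$ Penalty

Fix $\lambda,\mu>0$ and $p\in(0,1]$. Over decompositions with $R$ components, consider the full objective
$$G_n=\frac1n\sum_i|y_i-f(x_i)|^2+\lambda\mathcal J(f)+\mu V_p .$$

**Theorem 3.** *Let $R\to\infty$ and $R/(2n^2)\to c$. If $c<\infty$, then in probability*
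$$\inf G_n\to\inf_{g,S}\Big\{\mathbb E|y-g(x)-S|^2+\frac\lambda c(\mathbb E|S|)^2+\lambda\mathcal J(g)+\mu V_p(g)\Big\}.$$
*Here $g$ ranges over finite decompositions, and $S=0$ if $c=0$. If $c=\infty$, then $\inf G_n\to0$, and every minimizing sequence tends to zero in $L^2$.*

The limit has the form of the sparse-noise denoising model in [1], with its $\ell_1$ term squared and grouped by pixel. The Schatten-$p$ penalty acts on the background $g$ and does not see the spikes. It therefore cannot replace the hard cap on $R$.

### B. Effect of the Tensor Order

**Theorem 4.** *Consider scalar CP functions on $\mathbb R^D$, $D\ge2$, with compactly supported Lipschitz factors.*

(i) *Let $1\le q<D$. Any finite data set with distinct coordinates in each mode has rank-one interpolants with $\int|\nabla f|^q$ and $V_p$ arbitrarily small.*

(ii) *If $f$ has rank at most $R$, then*
$$\|f\|_\infty\le c_D\,R^{1-1/D}\,\|\nabla f\|_{L^D},$$
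*where $c_D$ depends only on $D$. The exponent of $R$ is sharp.*

Part (i) is the scaling argument of [3] in separable form; see also [5]. It shows that no rank cap repairs the quadratic penalty on three continuous modes. By part (ii), a rank cap does give points positive capacity at the critical exponent $q=D$.

### C. Scope of the Model

Our results concern the exact Jacobian energy, which the finite-difference estimator of [1] approaches as its perturbation size tends to zero. We allow arbitrary $H^1$ factors. A fixed network or a fixed perturbation size introduces a length scale, and samples on a pixel grid share coordinates. Neither situation is covered here. The results are variational and make no claim about a particular training algorithm.

## VI. Conclusion

Off the grid, the predefined rank sets the price of spikes. For images, it makes Jacobian regularization consistent up to $R=o(n^2)$, and it determines whether the method estimates a mean or a median. Exact interpolation with $R<n$, and the large-sample limit for $D\ge3$ at the critical exponent, remain open.

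## Supplementary Material

### A. Proof of Theorem 1

We use Gallagher's argument for the large sieve [13]. Let $u$ be an $H^1$ function with values in a Hilbert space, and let $I$ be the interval of length $\delta$ centered at $s$. Integration by parts gives
$$|u(s)|^2\le\delta^{-1}\int_I|u|^2+\frac12\int_I\big|(|u|^2)'\big|\le\delta^{-1}\int_I|u|^2+\int_I|u||u'| .$$
If $u$ has only frequencies $|k|>N$, then $\|u\|\le\|u'\|/(2\pi N)$. Summing over $\delta$-separated points gives
$$\sum_i|u(s_i)|^2\le\gamma\|u\|\|u'\|,\qquad\gamma=1+\frac1{2\pi N\delta}. \tag{2}$$

(i) Take the singular value decomposition of the first unfolding, $f=\sum_r\varsigma_r\,a_r(s)b_r(t)$. It has at most $R$ terms, with $a_r$ orthonormal in $L^2(\mathbb T)$ and $b_r$ orthonormal in $L^2(\mathbb T;\mathbb R^C)$. These functions lie in $H^1$ and have only frequencies above $N$. Orthonormality gives
$$\mathcal J(f)=\sum_r\varsigma_r^2(\|a_r'\|^2+\|b_r'\|^2).$$
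Apply Cauchy–Schwarz in $i$, then (2), then Cauchy–Schwarz in $r$:
$$\sum_i|f(x_i)|\le\gamma\sum_r\varsigma_r\sqrt{\|a_r'\|\|b_r'\|}\le\gamma\Big(R\sum_r\varsigma_r^2\|a_r'\|\|b_r'\|\Big)^{1/2}\le\gamma\sqrt{R\mathcal J(f)/2}.$$

(ii) The function $e^{-|s|}$ and its derivative both have unit $L^2(\mathbb R)$ norm. By truncation, there is a compactly supported Lipschitz $\chi$ with $\chi(0)=1$ and $2\|\chi\|^2\|\chi'\|^2$ arbitrarily close to $2$.

The spike $\chi((s-s_i)/h)\,\chi((t-t_i)/h)$ has energy $2\|\chi\|^2\|\chi'\|^2$ for every small $h$, and it vanishes at the other samples. As $h\to0$, its $L^2$ norm tends to zero. Its Dirichlet inner product with any fixed $H^1$ function also tends to zero, because its support shrinks.

Let $W=\sum_i|S_i|$. For $S_i\ne0$, put $k_i=\lceil K|S_i|/W\rceil$ and add $k_i$ spikes at $x_i$, each with coefficient $S_i/k_i$. Choose the widths one after another, each small enough. The increase in $V_p$ is then arbitrarily small. Up to an arbitrarily small error, the increase in energy is $2\sum_i|S_i|^2/k_i\le2W^2/K$.

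(iii) On $\mathbb R$, letting $\delta\to\infty$ gives $|u(s)|^2\le\|u\|\|u'\|$. The proof of (i) then applies to a single point with $\gamma=1$. Stacking $R$ spikes at one point, as in (ii), proves sharpness. ∎

### B. Two Lemmas

For $\nu\ge0$, define
$$h_\nu(r)=\max_{|\phi|\le\nu}\{2\phi\cdot r-(1-\theta)|\phi|^2\}.$$
This function is nonnegative and nondecreasing in $|r|$. For $\theta<1$, it is a multiple of the Huber loss with threshold $(1-\theta)\nu$.

**Lemma 1.** *If $r=y-g(x)$ satisfies $|r|\le B$, then $\mathcal L_\theta(g)=\mathbb Eh_\nu(r)-\theta\nu^2$ for some $\nu\in[0,B]$. For $0<\theta<1$, the minimum in Definition 2 is attained by a soft thresholding of $r$.*

*Proof.* Take $\nu=B$ if $\theta=0$, and $\nu=\mathbb E|r|$ if $\theta=1$. Otherwise, direct calculation gives
$$h_\nu(r)=\min_S\Big\{\frac{|r-S|^2}{1-\theta}+2\nu|S|\Big\},$$
with minimizer $S$ parallel to $r$ and $|S|=(|r|-(1-\theta)\nu)_+$. Also,
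$$(\mathbb E|S|)^2/\theta\ge2\nu\,\mathbb E|S|-\theta\nu^2,$$
with equality when $\mathbb E|S|=\theta\nu$. By the intermediate value theorem, some $\nu\in[0,B]$ solves $\mathbb E(|r|-(1-\theta)\nu)_+=\theta\nu$. This $\nu$ proves both claims. ∎

For large $n$, set
$$\omega=\log\log n,\quad M=\lfloor\sqrt n/\omega\rfloor,\quad N=\lceil n\omega^2\rceil,\quad\delta=\frac1{n\omega},\quad\eta=\frac1{\omega\sqrt n}.$$
Then $\gamma\to1$ in (2). Call $i$ *good* if every other sample differs from $x_i$ by at least $\delta$ in each coordinate and by at least $\eta$ in distance. An index fails to be good with probability at most $n(4\delta+\pi\eta^2)\to0$. So the set $\mathcal G$ of good indices has size $n-o_P(n)$.

Split $f=f_0+f_1+f_2$ by frequency:

- $f_0=Pf$ contains the frequencies with $|k|_\infty\le M$;
- $f_2$ contains those with $\min(|k_1|,|k_2|)>N$;
- $f_1$ contains the rest.

The three energies add up to $\mathcal J(f)$. The projections defining $f_0$ and $f_2$ act on the factors separately, so $f_0,f_2\in\mathcal F_R$.

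**Lemma 2.** *Uniformly in $f$ and the sample,*
$$\frac1n\sum_{i\in\mathcal G}|f_1(x_i)|^2\le(1+o(1))\,L_n\,\mathcal J(f_1).$$

*Proof.* First let $\varphi$ be the part of $f_1$ in the strip $|k_1|\le N<|k_2|$. Cauchy–Schwarz gives $|\varphi(s,t)|^2\le(2N+1)\|\varphi(\cdot,t)\|^2$. Applying (2) to $t\mapsto\varphi(\cdot,t)$ yields
$$\sum_{i\in\mathcal G}|\varphi(x_i)|^2\le\frac{(2N+1)\gamma}{2\pi N}\mathcal J(\varphi)\le\mathcal J(\varphi).$$
The transposed strip is treated in the same way.

On the remaining set $\Lambda=\{M<|k|_\infty\le N\}$, the best constant is the largest eigenvalue of
$$\Gamma_{ij}=\sum_{k\in\Lambda}\frac{e^{2\pi\mathrm i k\cdot(x_i-x_j)}}{4\pi^2|k|^2},\qquad i,j\in\mathcal G.$$
Put $\tau_0=1/(\omega N^2)$ and $\tau_1=\omega/M^2$. For $k\in\Lambda$,
$$4\pi^2|k|^2\int_{\tau_0}^{\tau_1}e^{-4\pi^2|k|^2\tau}d\tau\ge e^{-8\pi^2/\omega}-e^{-4\pi^2\omega}=1-o(1).$$
Hence, in the semidefinite order,
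$$\Gamma\preceq(1+o(1))\int_{\tau_0}^{\tau_1}\big(H_\tau(x_i-x_j)\big)_{ij}\,d\tau,$$
where $H_\tau(x)=(4\pi\tau)^{-1}\sum_{m\in\mathbb Z^2}e^{-|x+m|^2/(4\tau)}$ is the periodic heat kernel.

The periodic lifts of the good points are $\eta$-separated. By a volume count, at most $9\rho^2/\eta^2$ of them lie within distance $\rho$ of a given one, not counting that point. Integrating this count against the Gaussian bounds each row sum of the heat matrix by $(4\pi\tau)^{-1}(1+36\tau/\eta^2)$. The matrix is symmetric with nonnegative entries, so this also bounds its norm. Therefore
$$\|\Gamma\|\le(1+o(1))\Big(\frac1{4\pi}\log\frac{\tau_1}{\tau_0}+O(\omega^5)\Big)=(1+o(1))\frac{\log n}{4\pi}.$$
By the triangle and Cauchy–Schwarz inequalities, the three pieces together have constant at most $\|\Gamma\|+2$. ∎

### C. The Lower Bound

Let $\Pi_T$ denote clipping to $[-T,1+T]^C$, so that $\Pi_0=\Pi$.

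**Lemma 3.** *Fix $T\ge0$ and suppose $\theta_n\to\theta$. Uniformly over $f\in\mathcal F_R$,*
$$\sigma_nF_n(f)\ge\sigma_n\mathcal J(Pf)+\mathcal L_\theta(\Pi_TPf)-o_P(1).$$

*Proof.* Let $B=(1+T)\sqrt C$ and $\nu\le B$. Take vectors $|\phi_i|\le\nu$, and put $e_i=y_i-f(x_i)$ and $Q=\frac1n\sum_{\mathcal G}|\phi_i|^2$. We use $2ab\le a^2+b^2$ three times, together with Lemma 2 and Theorem 1(i):
$$\begin{aligned}
\frac2n\sum_{\mathcal G}\phi_i\cdot e_i&\le\frac{\sigma_n}{\lambda n}\sum_i|e_i|^2+\frac\lambda{\sigma_n}Q,\\
\frac2n\sum_{\mathcal G}\phi_i\cdot f_1(x_i)&\le\sigma_n\mathcal J(f_1)+(1+o(1))\frac{L_n}{\sigma_n}Q,\\
\frac2n\sum_{\mathcal G}\phi_i\cdot f_2(x_i)&\le\sigma_n\mathcal J(f_2)+\gamma^2\theta_n\nu^2 .
\end{aligned}$$
If $\lambda=0$, we may assume all $e_i=0$ and omit the first line.

Now $e_i+f_1(x_i)+f_2(x_i)=y_i-Pf(x_i)$ and $(\lambda+L_n)/\sigma_n\to1-\theta$. Adding the three lines and maximizing over the $\phi_i$ gives
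$$\sigma_nF_n(f)\ge\sigma_n\mathcal J(Pf)+\frac1n\sum_{\mathcal G}h_\nu(y_i-Pf(x_i))-\theta\nu^2-o(1).$$
Replacing $Pf$ by $\Pi_TPf$ can only decrease the summands, and it makes them bounded. The remaining indices can then be included at a cost of $o_P(1)$.

To pass to expectations we use two standard facts [14, Theorems 9.1, 9.4, 9.5].

1. Let a function class take values in $[0,b]$ and have empirical $L^1$ covering numbers at most $\mathcal N(\cdot)$. Its empirical means deviate uniformly by more than $\varepsilon$ with probability at most $8\mathcal N(\varepsilon/8)e^{-n\varepsilon^2/(128b^2)}$.
2. Clipping a $d$-dimensional linear space of functions to a fixed interval gives a class with $\log\mathcal N(\varepsilon)=O_\varepsilon(d)$.

Each channel of $Pf$ lies in a space of dimension $(2M+1)^2=o(n)$, and $h_\nu(r)$ is Lipschitz on $\{\nu\le B,\ |r|\le B\}$. So the empirical mean is within $o_P(1)$ of $\mathbb Eh_\nu(y-\Pi_TPf(x))$, uniformly in $f$ and $\nu$. Choose $\nu$ by Lemma 1. ∎

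### D. The Upper Bound

**Lemma 4.** *Under the assumptions of Theorem 2, fix a function $g$ of finite rank, constant if $\sigma=\infty$. Then*
$$\sigma_n\inf F_n\le\sigma\mathcal J(g)+\mathcal L_\theta(g)+o_P(1).$$

*Proof.* It suffices to work along subsequences on which $L_n/\sigma_n\to\ell\in[0,1]$. Let $S$ be optimal in Definition 2, with $S=0$ if $\theta=0$ and $S=y-g(x)$ if $\theta=1$. Let $S_i$ be its sample values, and put $z_i=y_i-g(x_i)-S_i$. These variables are bounded and i.i.d. We record that
$$\sigma_n\cdot\frac2K\Big(\sum_i|S_i|\Big)^2=\frac R{K\theta_n}\Big(\frac1n\sum_i|S_i|\Big)^2. \tag{3}$$
If $\theta>0$, then $R\ge2n^2\theta_nL_n\gg n$. Whenever we invoke Theorem 1(ii), we take $\varepsilon=o(1/\sigma_n)$ and $\varepsilon=o(1)$.

*Case $\ell=0$.* If $\theta=0$, use $f=g$. Otherwise, add spikes of heights $S_i$ to $g$, with $K=R-\operatorname{rank}g-n\sim R$. By (3), their scaled cost tends to $(\mathbb E|S|)^2/\theta$. In both cases the residuals are the $z_i$. They vanish if $\theta=1$, and otherwise $\sigma_n/\lambda\to1/(1-\theta)$. The law of large numbers proves the claim.

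*Case $\ell>0$.* Now $\sigma_n=O(L_n)\to0$ and $\theta<1$, and (H) gives $R\ge n$. Put $A_n=\lambda+L_n$ and split
$$z_i=e_i+a_i,\qquad e_i=\frac\lambda{A_n}z_i,\quad a_i=\frac{L_n}{A_n}z_i .$$
We leave $e_i$ as the residual and realize $a_i$ by a bump.

Let $m=\lfloor n/\log n\rfloor$, $h=1/m$ and $\rho=1/(\sqrt n\log n)$. Call a sample *isolated* if no other sample is within distance $3\rho$. The number of non-isolated samples has expectation $O(n/\log^2n)$. Define
$$\psi(x)=\min\Big\{1,\frac{\log_+(\rho/|x|)}{\log(\rho/h)}\Big\},\qquad\zeta=\sum_{i\text{ isolated}}a_i\,\psi(\cdot-x_i).$$
The supports are disjoint, and $\mathcal J(\psi)=2\pi/\log(\rho/h)=(1+o(1))/(nL_n)$.

Let $\tilde\zeta$ be the piecewise linear interpolant of $\zeta$ in the variable $s$ alone, with nodes $\xi+jh$. It has rank at most $Cm=o(n)$. It equals $a_i$ at each isolated sample and vanishes at the other samples. Interpolation does not increase $\|\partial_s\zeta\|$, and convexity gives
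$$\|\partial_t\tilde\zeta\|^2\le h\sum_j\|\partial_t\zeta(\xi+jh,\cdot)\|^2 .$$
The right side averages to $\|\partial_t\zeta\|^2$ over $\xi\in[0,h)$. We can therefore choose $\xi$ with $\mathcal J(\tilde\zeta)\le\mathcal J(\zeta)$.

Since $\sigma_n\mathcal J(g)\to0$, the function $g+\tilde\zeta$ and the residuals $e_i$ have total scaled cost at most
$$\frac{\sigma_n(\lambda+L_n)}{A_n^2}\cdot\frac1n\sum_i|z_i|^2+o(1)\ \longrightarrow\ \frac{\mathbb E|y-g(x)-S|^2}{1-\theta}.$$

Finally, add spikes of height $S_i$ at isolated samples and $S_i+a_i$ at the others. The residuals are then exactly the $e_i$, which vanish when $\lambda=0$. The number of nonzero heights is $o_P(R)$: either $\theta>0$ and $R\gg n$, or $S=0$ and only non-isolated samples need spikes. So we can take $K=(1-o_P(1))R$.

If $\theta>0$, the cost (3) again tends to $(\mathbb E|S|)^2/\theta$. If $\theta=0$, then $1/\theta_n\le2n\sigma_n=O(\log n)$, and the cost is $O_P(\log^{-3}n)$. ∎

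### E. Proofs of Theorem 2 and the Corollaries

*Theorem 2.* Fejér means have finite rank and approximate $g$ in $L^2$, and in $H^1$ when $g\in H^1$. Lemma 4 therefore gives $\sigma_n\inf F_n\le\Phi^*+o_P(1)$.

For a near-minimizer, put $g_n=\Pi P\hat f_n$. Clipping does not increase $\mathcal J$, so Lemma 3 gives
$$\sigma_n\mathcal J(g_n)+\mathcal L_\theta(g_n)\le\sigma_nF_n(\hat f_n)+o_P(1)\le\Phi^*+o_P(1).$$
Also,
$$\|\Pi\hat f_n-g_n\|^2\le\frac{\mathcal J(\hat f_n)}{4\pi^2M^2}=O_P\Big(\frac1{L_nM^2}\Big)=O_P\Big(\frac{\omega^2}{\log n}\Big)\to0 .$$
If $\sigma=\infty$, replace $g_n$ by its mean. By the Poincaré inequality, this changes it by $o_P(1)$ in $L^2$. In every case,
$$\Phi^*\le\Phi(g_n)\le\sigma_nF_n(\hat f_n)+o_P(1)\le\Phi^*+o_P(1),$$
which proves both assertions. ∎

*Corollary 1.* The parameters in the table follow by substitution. It remains to show that every deterministic minimizing sequence of $\Phi$ converges to $g^*$ in $L^2$. For $\sigma>0$, this follows from compactness (Rellich's theorem), lower semicontinuity and uniqueness.

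Let $\sigma=0$ and $0<\theta<1$. The objective $\Psi(g,S)$ in Definition 2 is jointly convex and continuous, and we may restrict to $|S|\le\sqrt C$. By weak compactness it has a minimizer $(g^*,S^*)$. Put $\nu=\mathbb E|S^*|/\theta$ and
$$\Psi_\nu(g,S)=\frac{\mathbb E|y-g(x)-S|^2}{1-\theta}+2\nu\,\mathbb E|S|-\theta\nu^2 .$$
The difference $\Psi-\Psi_\nu=(\mathbb E|S|-\theta\nu)^2/\theta$ is nonnegative and vanishes to second order at $(g^*,S^*)$. So this pair also minimizes the convex function $\Psi_\nu$.

If $\nu=0$, then $y=g^*(x)$, and convergence follows from $\mathcal L_\theta\ge\mathcal L_1$. Otherwise, every minimizing sequence of $\mathcal L_\theta$ is a minimizing sequence of the Huber risk $\mathbb Eh_\nu(y-g(x))$. Its threshold is $\alpha=(1-\theta)\nu$, and $\mathbb E|S^*|=\theta\nu$ is the stated equation for $\alpha$.

For $\theta=0$ and $\theta=1$, the sequence directly minimizes the squared risk and the absolute risk, respectively. In all three cases the conditional excess risk tends to zero in $L^1(dx)$, hence almost everywhere along a subsequence of any subsequence. The conditional risk is continuous on the cube and has a unique minimizer. Thus $g_n\to g^*$ in measure, and in $L^2$ by boundedness. ∎

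*Corollary 2.* The stated condition is $\sigma_n\to0$. Pass to subsequences on which $\sigma_n$ and $\theta_n$ converge. If $\sigma=0$, then $\Phi^*=0$, and $\mathcal L_\theta\ge\mathcal L_1$ gives convergence.

If $\sigma>0$ and convergence held, lower semicontinuity would make $g_0$ a minimizer of $\Phi$. This forces $\sigma<\infty$ and $g_0\in H^1$. Let $\bar g_0$ be the mean of $g_0$. For small $\varepsilon>0$,
$$\Phi\big((1-\varepsilon)g_0+\varepsilon\bar g_0\big)\le\sigma(1-\varepsilon)^2\mathcal J(g_0)+C\varepsilon^2<\Phi(g_0),$$
a contradiction. ∎

### F. Proof of Theorem 3

Let $c<\infty$. Then $\sigma=\lambda+c$, $\theta=c/\sigma$ and $G_n=\lambda F_n+\mu V_p$. The claimed limit is
$$\inf_g\Big\{\lambda\mathcal J(g)+\frac\lambda\sigma\mathcal L_\theta(g)+\mu V_p(g)\Big\}.$$
The upper bound is the case $\ell=0$ of Lemma 4, in which the spikes add arbitrarily little to $V_p$.

For the lower bound, we may assume $G_n\le C+1$, since the zero function has $G_n\le C$. The map $P$ projects each factor orthogonally, so it does not increase $V_p$. Since $\|f\|^p\le V_p$, the function $Pf$ is bounded in $H^1$, hence in $L^4$. Therefore $\|Pf-\Pi_TPf\|=O(1/T)$ uniformly. Apply Lemma 3, use that $\sqrt{\mathcal L_\theta}$ is 1-Lipschitz in $L^2$, and let $n\to\infty$ and then $T\to\infty$.

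If $c=\infty$, apply Theorem 1(ii) to the zero function with $S_i=y_i$ and $K=R-n$. This gives $\inf G_n\le2\lambda Cn^2/(R-n)\to0$. The last claim follows from $\mu\|f\|^p\le G_n$. ∎

### G. Proof of Theorem 4

Fix a Lipschitz function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

(i) For small $h$, the rank-one function
$$f_h(x)=\Big(\sum_iy_i\,\chi\big(\tfrac{x^{1}-x_i^{1}}h\big)\Big)\prod_{d=2}^D\sum_i\chi\big(\tfrac{x^{d}-x_i^{d}}h\big)$$
interpolates the data. It is uniformly bounded, has gradient $O(1/h)$, and has support of volume $O(h^D)$. Both penalties tend to zero.

(ii) By translation it suffices to bound $f(0)$. Below, $\lesssim$ hides constants depending only on $D$. For $j,k\in\mathbb Z$, let $m_{jk}$ be the average of $f$ over $[2^{-j},2^{1-j}]\times[2^{-k},2^{1-k}]^{D-1}$, and put
$$X_{jk}=m_{j+1,k+1}-m_{j+1,k}-m_{j,k+1}+m_{jk},\qquad|j|,|k|\le J .$$
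The matrix $X$ has rank at most $R$. For large $J$, its entries sum to $m_{J+1,J+1}$, which tends to $f(0)$.

Let $W_{jk}=[2^{-j-1},2^{1-j}]\times[2^{-k-1},2^{1-k}]^{D-1}$. Apply the Poincaré inequality either in the first variable or in the remaining ones, and then Hölder's inequality:
$$|X_{jk}|\lesssim\frac{\min(2^{-j},2^{-k})}{|W_{jk}|}\int_{W_{jk}}|\nabla f|\lesssim2^{-|j-k|/D}\|\nabla f\|_{L^D(W_{jk})}.$$
The boxes $W_{jk}$ have bounded overlap. So the diagonal $j-k=l$ of $X$, viewed as a matrix, has Schatten-$D$ norm $\lesssim2^{-|l|/D}\|\nabla f\|_{L^D}$.

The matrices $X^\pm_{jk}=2^{\pm(j-k)/(2D)}X_{jk}$ are diagonal conjugates of $X$, so they also have rank at most $R$. Summing over their diagonals gives $\|X^\pm\|_{S_D}\lesssim\|\nabla f\|_{L^D}$. Hence
$$\|X^\pm\|_*\lesssim R^{1-1/D}\|\nabla f\|_{L^D}.$$
The sum along any diagonal of a matrix is at most its nuclear norm in absolute value. Choosing the sign according to that of $l$,
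$$\Big|\sum_{j-k=l}X_{jk}\Big|\lesssim2^{-|l|/(2D)}R^{1-1/D}\|\nabla f\|_{L^D}.$$
Sum over $l$ and let $J\to\infty$.

For sharpness, take $f=\sum_{r=1}^R\prod_d\chi(2^rx^d)$. The gradients of the summands lie in essentially disjoint shells and have equal $L^D$ norms. Thus $f(0)=R$, while $\|\nabla f\|_{L^D}$ is a constant multiple of $R^{1/D}$. ∎
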